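# Feature selection for polynomial and Gaussian support vector machines is W[P]-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that selecting k features for a hard-margin support vector machine is W[P]-complete, with parameter k, for two standard kernels. For the polynomial kernel, the degree is part of the input. For the Gaussian kernel, the task is to distinguish margin at least μ from margin at most μ/2, with μ written in binary. Both problems generalize Feature Set, which Cotta and Moscato proved W[2]-complete. Hardness holds even if just two features are non-binary and their values are polynomially bounded integers. Thus the W[2] upper bound does not extend to these classifiers on numerical data unless W[2] = W[P]. It does extend if the polynomial classifier sees a fixed finite set of values, or if the inverse Gaussian margin is a second parameter.

## 1 Introduction

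A diagnostic classifier for gene expression data is most useful when it reads only a few genes. Cotta and Moscato [7] studied the choice of these genes through the Feature Set problem:

- **Input:** Binary examples, each labeled positive or negative, and an integer k.
- **Question:** Can at most k features be chosen so that every positive example differs from every negative one on a chosen feature?

They proved that this problem is W[2]-complete. They also named support vector machines as an application, and suggested limiting the number of active bits per example as a route to tractability. Expression levels are numbers, however, and a support vector machine must separate them with a function of bounded degree or norm (see [17] for this form of feature selection). This work asks how far the W[2] classification carries over.

Numerical values alone change nothing, since Feature Set remains W[2]-complete over arbitrary domains [5]. Hardness based on W[2] is also known for restricted Boolean classifiers [4]. For linear classifiers, minimizing the number of features is NP-hard and hard to approximate [3, 15]. To our knowledge, no hardness beyond W[2] was known for selecting the features of a support vector machine.

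We raise the lower bound to W[P], which contains every class W[t], and show that this is exact. The closest earlier result is due to Abrahamson, Downey and Fellows [1]: deleting k linear inequalities to make a system feasible is W[P]-complete. Like the P-hardness of linear programming [8], it uses many variables and a freely designed coefficient matrix. In our setting every coordinate counts toward k, and the kernel dictates the coefficients. The main step is therefore to encode an arbitrary monotone circuit in the labels of small integer points in the plane. The next section does this.

## 2 Parameterized Complexity of Feature Selection with Kernels

A data set consists of m examples $x^{(i)}\in\mathbb Z^n$ with labels $y^{(i)}\in\{-1,1\}$, where both labels occur. Write $x_S$ for the restriction of x to a set S of features. The first problem is Polynomial Feature Set:

- **Instance:** A data set and positive integers d and k.
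- **Question:** Are there a set S with $|S|\le k$ and a real polynomial F of total degree at most d such that $y^{(i)}F(x^{(i)}_S)>0$ for all i?

On binary data with d = k, this is Feature Set.

For the second problem, let Φ map points into a real Hilbert space so that $\langle\Phi(x),\Phi(x')\rangle=e^{-\gamma\|x-x'\|^2}$. The *margin* of S is

$$\sup_{\|h\|\le1,\ \beta\in\mathbb R}\ \min_i\ y^{(i)}\big(\langle h,\Phi(x^{(i)}_S)\rangle+\beta\big).$$

To avoid exact comparisons of transcendental numbers, Gaussian Feature Set is stated as a promise problem:

- **Instance:** A data set, positive rationals γ and μ in binary, and a positive integer k.
- **Question:** Does some set of at most k features have margin at least μ, or do all such sets have margin at most μ/2?

A promise problem belongs to a class if some problem in the class agrees with it whenever the promise holds. The parameter is k unless stated otherwise.

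**Proposition 1:** Polynomial Feature Set is W[P]-complete. Hardness holds even if two features take integer values of size $O(m^3)$, all other features are binary, and each example has at most one active bit among the binary features.

**Proposition 2:** Gaussian Feature Set is W[P]-complete. Hardness holds even if two features take integer values of size $m^{O(1)}$, all other features are binary with at most one active bit per example, and $1/\gamma$ is an integer of size $m^{O(1)}$.

The degree is unbounded in the first reduction, and the margin is exponentially small in the second. The following restrictions bring the complexity down.

**Proposition 3:**

(a) For fixed $q\ge2$, Polynomial Feature Set with values in $\{0,\dots,q-1\}$ is W[2]-complete.

(b) Gaussian Feature Set with parameter $k+\lceil1/\mu\rceil$ is W[2]-complete.

(c) For fixed d and values written in unary, Polynomial Feature Set is W[2]-hard and belongs to W[3].

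**Proof:** Subsection 2.1 gives a construction shared by the hardness proofs in Subsections 2.2 and 2.3. Subsection 2.4 establishes membership in W[P], and Subsection 2.5 proves Proposition 3. □

### 2.1 From circuits to sign patterns

The source problem is Weighted Monotone Circuit Satisfiability, which is W[P]-complete [1, 9]:

- **Instance:** A circuit C of AND and OR gates of fan-in two, and an integer k.
- **Question:** Is there a set T of at most k inputs such that setting exactly those inputs to true satisfies C?

Let opt(C) be the least size of a satisfying set. In both reductions, the least number of features needed will lie between opt(C) and opt(C) + 2. This suffices, because we can first replace C by the conjunction of three disjoint copies and then allow 3k + 2 features.

We begin by rewriting C as a system of AND/OR precedence constraints, in the sense of [13]. Each node v receives a set $J_v$ of predecessors.

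- Every input and every gate of C is a node.
- A gate with arguments a and a′ has two new relay nodes as its predecessors. Their predecessor sets are {a} and {a′}.
- Each input has a new feedback node as its only predecessor. The only predecessor of a feedback node is the output gate.

All nodes other than AND gates are called OR nodes. Number the nodes $1,\dots,N$ so that the two relays of each gate are consecutive and each input i has $J_i=\{i+1\}$. Then $N\ge5$, every $J_v$ is a singleton or a consecutive pair, and

$$u\in J_v\ \Longrightarrow\ u\ne v\ \text{ and }\ v\notin J_u. \tag{1}$$

Call an ordering of all nodes *valid for T* if every AND node comes after both its predecessors, and every OR node outside T comes after at least one of its predecessors.

**Lemma 1:** A valid ordering for T exists if, and only if, T satisfies C.

**Proof:** Evaluate C on T, and give each relay or feedback node the value of its predecessor. If the output is true, list the true inputs, relays and gates in topological order. Follow them by the feedback nodes, and then by the remaining nodes in topological order. This ordering is valid.

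If the output is false, every feedback node is false. Hence every false AND node has a false predecessor, and every false OR node has only false predecessors. The first false node of any ordering violates its constraint. □

The ordering will be represented by orders of magnitude, an idea familiar from the link between linear programs and mean payoff games [2].

Fix an integer $K\ge N$. Put $H=32K^2$ and $t_j=jH$ for $1\le j\le K$. Let s be a real function with

$$s(0)=0,\qquad \tfrac12\le s(t)/t\le1\quad\text{for }0<|t|\le KH. \tag{2}$$

For each node v, define *probes* $(v,t)$ with signs $\sigma(v,t)$ as follows.

- For each $j\in\{1,\dots,K\}\setminus J_v$, take $(v,t_j-1)$ and $(v,t_j+1)$. Both have sign −1 if $j<\min J_v$, and both have sign +1 if $j>\max J_v$.
- If v is an AND node with $J_v=\{u,u+1\}$, also take $(v,t_u+H/4)$ with sign +1 and $(v,t_u+3H/4)$ with sign −1.

The probe $(i,t_i+1)$ is the *switch* of input i. Given T, a probe *survives* unless it is the switch of an input in T.

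Let $\Pi(t)=\prod_{j\le K}s(t-t_j)$, and let $\Pi_j$ be the same product without its j-th factor. For a real symmetric $K\times K$ matrix M, put

$$G_M(t',t)=\sum_{i,j}M_{ij}\Pi_i(t')\Pi_j(t),\qquad R_v(t)=\sum_j\frac{M_{vj}}{s(t-t_j)}.$$

At every probe,

$$G_M(t_v,t)=\Pi_v(t_v)\,\Pi(t)\,R_v(t). \tag{3}$$

The *label* of the probe is $y(v,t)=\sigma(v,t)\operatorname{sign}(\Pi_v(t_v)\Pi(t))$.

**Lemma 2:** T satisfies C if, and only if, some symmetric M has $y(v,t)G_M(t_v,t)>0$ at all surviving probes. In that case M can be chosen with entries in [0,1] and with all these values at least $2^{-K^{O(1)}}$.

**Proof:** By (3), the condition says that $R_v(t)$ has sign $\sigma(v,t)$ at every surviving probe.

First, suppose that such an M exists. Put $z_v=\max_j|M_{vj}|$ and $\delta=1/(8K)$. Each node has a surviving probe, so $z_v>0$.

Suppose that $j\notin J_v$ and both probes $(v,t_j\pm1)$ survive. At these two points the j-th term of $R_v$ has opposite signs and absolute value at least $|M_{vj}|$. The other terms total at most $2Kz_v/(H-1)\le\delta z_v$ in absolute value. Since $R_v$ has the same sign at both points,

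$$|M_{vj}|\le\delta z_v. \tag{4}$$

By (1) and symmetry, it follows that

$$|M_{vu}|=|M_{uv}|\le\delta z_u\qquad\text{for every }u\in J_v. \tag{5}$$

Now let $v\notin T$. Then (4) holds for every $j\notin J_v$, so $z_v=|M_{vu}|$ for some $u\in J_v$. By (5), $z_v<z_u$.

If v is an AND node, let u′ be its other predecessor. We claim that $|M_{vu'}|\ge z_v/8$. Suppose not, and consider the two extra probes of v. The term for u has the same sign at both, and absolute value at least $4z_v/(3H)$. The term for u′ has absolute value less than $z_v/H$. By (4), the remaining terms total at most $2K\delta z_v/H=z_v/(4H)$. Hence $R_v$ has the same sign at both probes, a contradiction.

The claim and (5) give $z_v\le8\delta z_{u'}<z_{u'}$. Sorting the nodes by decreasing $z_v$ therefore gives a valid ordering, and Lemma 1 applies.

Conversely, take a valid ordering, and let $\rho(v)$ be the position of v. With $e_j$ denoting the unit vectors, set:

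- $p_v=e_v$ if $v\in T$;
- $p_v=e_u+e_{u+1}$ if v is an AND node with $J_v=\{u,u+1\}$;
- $p_v=e_u$ otherwise, where $u\in J_v$ comes before v.

In each case, $\sum_jp_v(j)/s(t-t_j)$ has sign $\sigma(v,t)$ and absolute value at least $1/(KH)$ at every surviving probe of v. For $v\in T$, the only probe where the sign would be wrong is the switch.

Put $\varepsilon=1/(4K^2H)$ and

$$M=\sum_{v\le N}\varepsilon^{\rho(v)}\big(e_vp_v^{\mathsf T}+p_ve_v^{\mathsf T}\big).$$

If $p_u(v)\neq0$ and $u\ne v$, then u comes after v. Hence row v, divided by $\varepsilon^{\rho(v)}$, differs from $p_v$ (from $2p_v$ if $v\in T$) by at most ε in each entry. This error changes the sum above by at most $2K\varepsilon=1/(2KH)$. Thus $\sigma(v,t)R_v(t)\ge\varepsilon^N/(2KH)$. Every factor of $\Pi_v(t_v)\Pi(t)$ has absolute value at least 1/2, so (3) gives the stated bound. □

### 2.2 Polynomial Feature Set is W[P]-hard

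Take $K=N$, $s(t)=t$ and $d=N-1$. Each probe $(v,t)$ becomes an example with label $y(v,t)$ and two numerical features

$$(t_v+t,\ t_vt).$$

The examples of one node lie on a tangent to a parabola, and these tangents form an interpolation arrangement of the kind studied in [6]. For each input i, add a binary feature $b_i$ that equals 1 only on the switch of i. There are $m=\Theta(N^2)$ examples, and all values are $O(N^6)=O(m^3)$.

Consider the linear map $F\mapsto F(t'+t,t't)$ on bivariate polynomials of total degree at most $N-1$. It is injective, and its values are symmetric polynomials of degree at most $N-1$ in each variable. Both spaces have dimension $N(N+1)/2$, so the map is a bijection between them. Since $\Pi_1,\dots,\Pi_N$ form a basis of the univariate polynomials of degree at most $N-1$, the image consists exactly of the functions $G_M$.

By Lemma 2, the surviving examples can therefore be separated in the plane with degree d if, and only if, T satisfies C.

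If T satisfies C, take such a separator F. Adding suitable multiples of the $b_i$, $i\in T$, corrects the signs at their switches and affects no other example. So $|T|+2$ features suffice.

Conversely, suppose that S is a solution, and let $T=\{i:b_i\in S\}$. Setting the binary variables of its separator to zero gives a planar separator of the surviving examples. Hence T satisfies C, and $|S|\ge\operatorname{opt}(C)$. This proves hardness.

The construction also has a consequence in fixed dimension.

**Corollary:** Given labeled integer points in the plane and a degree d, all in unary, deciding whether a polynomial of degree at most d separates them is P-complete.

**Proof:** The surviving examples can be produced from C and T in logarithmic space, and monotone circuit evaluation is P-complete [10]. Membership in P follows by linear programming. □

On a line, in contrast, it is enough to count the label changes in sorted order.

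### 2.3 Gaussian Feature Set is W[P]-hard

A Gaussian classifier has no degree bound. We create one by repeating the data periodically, so that a margin threshold acts as a sharp bound on frequency.

**The periodic pattern.** Put

$$D=N^2,\qquad K=2D+1,\qquad P=2KH,\qquad s(t)=\frac P\pi\sin\frac{\pi t}P.$$

Then (2) holds. Each probe gives two *base points*, $(t_v,t)$ and $(t,t_v)$, both labeled $y(v,t)$. In the analysis, a planar point is represented by x, its position multiplied by $2\pi/P$. Frequencies refer to these coordinates.

Each $\Pi_j$ is a product of 2D half-angle sines, so it is a trigonometric polynomial of degree at most D. The K functions $\Pi_j$ are linearly independent, as evaluation at the $t_j$ shows, and hence form a basis of that space. The functions $G_M$ are thus exactly the symmetric real trigonometric polynomials with frequencies in $[-D,D]^2$. Two facts follow.

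**(i)** *If T does not satisfy C, there are weights $\nu_e$ on the surviving base points $x_e$, with labels $y_e$, such that $y_e\nu_e\ge0$, $\sum_e|\nu_e|=1$, and*

$$\hat\nu(\xi):=\sum_e\nu_e\exp(\mathrm i\langle\xi,x_e\rangle)=0\qquad\text{for all }\xi\in\mathbb Z^2\cap[-D,D]^2.$$

Indeed, a separator with these frequencies could be symmetrized, contradicting Lemma 2. Linear programming duality (Gordan's theorem) then supplies the weights.

**(ii)** *If T satisfies C, some real trigonometric polynomial $\tilde G$ has $y_e\tilde G(x_e)\ge1$ at all surviving base points. Its frequencies satisfy $\|\xi\|^2\le D^2+D$, and its coefficients have absolute sum $A\le2^{N^{O(1)}}$.*

To see this, take $G=G_M$ from Lemma 2 and use blending interpolation [11]. With $u,v$ ranging over $1,\dots,N$, let $\lambda_v(t)=\prod_{u\ne v}s(t-t_u)^2/s(t_v-t_u)^2$, and form

$$\sum_v\lambda_v(t')G(t_v,t)+\sum_vG(t',t_v)\lambda_v(t)-\sum_{u,v}\lambda_u(t')\lambda_v(t)G(t_u,t_v).$$

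This function agrees with G on the lines $t'=t_v$ and $t=t_v$, which contain all base points. Each term has degree at most N in one variable and at most D in the other, so $\|\xi\|^2\le D^2+N^2$. The coefficients of $\Pi_j$ and $\lambda_v$ have absolute sums at most $P^{2D}$ and $P^{2N}$. Rescaling by the bound in Lemma 2 proves (ii).

**The instance.** Let $\Lambda=N^c$, where the integer constant c is chosen below. Put

$$\gamma=(\Lambda P)^{-2},\qquad Q=4(D+1)^2\Lambda^2.$$

The examples are the base points translated by $Pa$, for $a\in\{-Q,\dots,Q\}^2$, with their labels unchanged. The binary feature $b_i$ equals 1 exactly on the examples arising from the switch of i. The number of examples, their values and $1/\gamma$ are polynomial in N, and $m\ge N$.

In the rescaled coordinates, the planar kernel is $\exp(-\|x-x'\|^2/(2w^2))$ with $w=\sqrt2\,\pi\Lambda$. Put $\kappa=w^2/4$. Below, Γ denotes a sufficiently large bound of the form $2^{N^{O(1)}}\Lambda^{O(1)}$, whose implied constants do not depend on c.

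We use the Fourier feature map. Let ω be normal with mean zero and covariance $w^{-2}I$. The functions $\langle h,\Phi(x)\rangle$ are the real parts of $\mathbb E[h(\omega)\exp(\mathrm i\langle\omega,x\rangle)]$, with $\|h\|^2=\mathbb E|h|^2$. Each selected binary feature adds an independent normal coordinate of variance 2γ. Multiplying functions of disjoint sets of features multiplies the norms of their representatives h.

For $\theta\ge1$, let $W_\theta(x)=\exp(-\|x\|^2/(2\theta^2w^2))$. The function $\exp(\mathrm i\langle\xi,x\rangle)W_\theta(x)$ is represented by the density of $\mathcal N(\xi,(\theta w)^{-2}I)$ divided by the density of ω. Completing the square shows that its norm is

$$\frac{\theta^2}{\sqrt{2\theta^2-1}}\exp\Big(\frac{2\theta^2\kappa\|\xi\|^2}{2\theta^2-1}\Big)\le\theta\exp\big(\kappa(1+\theta^{-2})\|\xi\|^2\big). \tag{6}$$

The same calculation gives

$$\Big(\mathbb E\,e^{-\theta^2w^2\|\omega-\xi\|^2}\Big)^{1/2}=\frac1{\sqrt{2\theta^2+1}}\exp\Big(-\frac{2\theta^2\kappa\|\xi\|^2}{2\theta^2+1}\Big)\le\exp\big(-\kappa(1-\theta^{-2})\|\xi\|^2\big). \tag{7}$$

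**Satisfying sets give a large margin.** Suppose that T satisfies C. Select both numerical features and $b=(b_i)_{i\in T}$. Writing $y_i$ for the label of the switch of i, define

$$f(x,b)=\Big(\tilde G(x)+(A+1)\sum_{i\in T}y_ib_i\Big)W_Q(x)\,e^{-\gamma\|b\|^2}.$$

On every example, $W_Q(x)\ge1/2$ and $\|b\|\le1$, so $yf\ge1/6$. The functions $e^{-\gamma\|b\|^2}$ and $b_ie^{-\gamma\|b\|^2}$ have norms 1 and $(2\gamma)^{-1/2}$. Applying (6) with $\theta=Q$ to each frequency in (ii), and normalizing f, we obtain

$$\text{margin}\ \ge\ \Gamma^{-1}\exp\big(-\kappa(D^2+D+1)\big). \tag{8}$$

**Other sets give a small margin.** Let S be a set of features such that $T=\{i:b_i\in S\}$ does not satisfy C.

For $j\notin J_v\cup\{v\}$, the points $(t_v,t_j-1)$ and $(t_v,t_j+1)$ have opposite labels and differ only in their second feature. Their mirror images differ only in the first. So the margin is zero unless S contains both numerical features, which we now assume.

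Let f have norm at most 1, and suppose that $y(f+\beta)\ge\eta>0$ on all examples. Then $|f|\le1$ everywhere, and $|\beta|\le1$ because both labels occur. Take the weights from (i), put $\theta=D+1$ and $x_{e,a}=x_e+2\pi a$, and consider

$$Z=\sum_e\sum_{a\in\mathbb Z^2}\nu_eW_\theta(x_{e,a})\big(f(x_{e,a},0)+\beta\big).$$

The terms with $\|a\|_\infty\le Q$ come from examples and are nonnegative. Those with $a=0$ total at least η/2. For all other a we have $\|x_{e,a}\|\ge2\pi Q$, and hence $W_\theta(x_{e,a})^{1/2}\le\exp(-\kappa(D+1)^2)$. Since $\sum_aW_\theta(x_{e,a})^{1/2}=O(\theta^2w^2)$,

$$Z\ge\eta/2-O(\theta^2w^2)\exp\big(-\kappa(D+1)^2\big). \tag{9}$$

For an upper bound, Poisson summation gives

$$\Psi(\omega):=\sum_{e,a}\nu_eW_\theta(x_{e,a})\exp(\mathrm i\langle\omega,x_{e,a}\rangle)=\frac{\theta^2w^2}{2\pi}\sum_{\xi\in\mathbb Z^2}\hat\nu(\xi)\,e^{-\theta^2w^2\|\omega-\xi\|^2/2}.$$

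By Cauchy–Schwarz, $|Z|\le(\mathbb E|\Psi|^2)^{1/2}+|\Psi(0)|$. By (i), only frequencies with $\|\xi\|\ge D+1$ contribute, and $|\hat\nu(\xi)|\le1$.

Put $\kappa'=\kappa(1-\theta^{-2})\ge1$. Each exponential in the last sum has $L^2$ norm at most $e^{-\kappa'\|\xi\|^2}$ by (7), and its value at ω = 0 obeys the same bound. Thus

$$|Z|\le\theta^2w^2\sum_{\|\xi\|\ge D+1}e^{-\kappa'\|\xi\|^2}\le O(\theta^2w^2)\,e^{-(\kappa'-1)(D+1)^2}.$$

Since $\kappa'(D+1)^2=\kappa(D^2+2D)$, comparison with (9) yields

$$\text{margin}\ \le\ \Gamma\exp\big(-\kappa(D^2+2D)\big). \tag{10}$$

**The threshold.** As $\kappa=\pi^2\Lambda^2/2$, we can fix c so that $e^\kappa\ge8\Gamma$. Let $\mu_0=\exp(-\kappa(D^2+D+2))$, and compute a rational $\mu\in[\mu_0/4,\mu_0]$ with polynomially many bits. The bound (8) is at least μ. Since $D\ge3$, the bound (10) is at most $\mu_0/8\le\mu/2$.

So opt(C) + 2 features achieve margin μ, whereas fewer than opt(C) features have margin at most μ/2. With three copies of C and budget 3k + 2, the promise always holds. This proves hardness.

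### 2.4 Both problems belong to W[P]

It suffices to guess S, using $O(k\log n)$ bits, and verify it in polynomial time [9].

For the polynomial kernel, interpolation allows us to replace d by $\min(d,m-1)$. The matrix with entries $(1+\langle x^{(i)}_S,x^{(j)}_S\rangle)^d$ equals $VV^{\mathsf T}$, where the columns of V evaluate positive multiples of all monomials of degree at most d. It has the same column space as V. Separability is therefore a linear program with m variables and coefficients of polynomial length.

For the Gaussian kernel, the margin is half the distance between the convex hulls of the two embedded classes. Four times its square is thus the minimum of

$$\sum_{i,j}y^{(i)}y^{(j)}\alpha_i\alpha_j\,e^{-\gamma\|x_S^{(i)}-x_S^{(j)}\|^2}$$

over nonnegative α summing to 1 on each class. Approximate the kernel matrix by a symmetric rational matrix, within $\zeta=\mu^2/(2m+4)$ in each entry, and add $m\zeta I$. The result is positive semidefinite, and the minimum changes by at most $\mu^2$. Rational convex quadratic programs are solvable in polynomial time [12], so a minimum of at least $4\mu^2$ can be distinguished from one of at most $\mu^2$.

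### 2.5 Restrictions that stay in W[2] or W[3]

All three lower bounds of Proposition 3 follow from [7].

- For (a), use binary data and d = k.
- For (b), use binary data and γ = 1. The kernel matrix of a Boolean cube is positive definite, so each feature set of size at most k has margin at least a computable $\mu(k)>0$. Any other selection has margin zero.
- For (c), the instances of [7] have the zero vector as their only negative example. Any feature set then gives a linear separator.

For membership we use the following theorem [9, Chapter 7]. Consider first-order sentences with an existential block followed by $t-1$ single, alternating quantifiers, the first of them universal. Deciding such a sentence on a finite structure, parameterized by its length, belongs to W[t].

**(a)** List the labeled subsets of $\{0,\dots,q-1\}^k$ that are separable with degree d. The sentence says that there are k features, with repetitions allowed, and a listed subset such that every example projects into it with the correct label.

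**(b)** We may assume $\mu\le1$. Add k constant features, so that exactly k distinct features may be selected, and put $\varepsilon=1/(100\lceil1/\mu\rceil^2)$.

Suppose that the margin is at least μ, and let h be the difference between closest points of the two convex hulls. Then $\|h\|\ge2\mu$, and some $\beta\in[-2,2]$ gives $y(\langle h,\Phi(x_S)\rangle+\beta)\ge\mu\|h\|$ on all examples.

By Maurey's sampling argument [14], a convex combination of unit vectors lies within ε of an average of $\varepsilon^{-2}$ of them. Guess the features, two such averages with difference h′, and a multiple β′ of ε approximating β.

A kernel value is a product of k numbers in [0,1], each depending on one feature and two examples. Store approximations to these numbers, within $\varepsilon^2/(4k)$, as ternary relations. They determine estimates of $\langle h',\Phi(x_S)\rangle$ and $\|h'\|$ with error at most ε. Using these estimates, require for every example that

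$$y\big(\langle h',\Phi(x_S)\rangle+\beta'\big)\ge\tfrac\mu2\|h'\|+2\varepsilon.$$

The intended guess passes: its left side is at least $\mu\|h\|-4\varepsilon$, and its right side is at most $\mu\|h\|/2+4\varepsilon$. Any guess that passes certifies a margin greater than μ/2. The test is a quantifier-free formula of length bounded in terms of the parameter, so the problem belongs to W[2].

**(c)** Let $L\ge2$ be the input length. By Cramer's rule, a separator can be taken to satisfy $yF\ge1$ and to have integer coefficients below $L^B$ in absolute value, where B is computable from k. Guess the features and the signed base-L digits of the coefficients. For each example,

$$yF(x_S)-1=a_1+\dots+a_r,$$

where r depends only on k. Each $a_j$ depends on the example, at most one digit and at most d features. Also $|a_j|<2^\lambda$ for an integer $\lambda=O((B+d)\log L)$.

We replace the inequality by disequalities, using successive roundings as in [16]. Put $s_\ell=\sum_j\lfloor a_j/2^\ell\rfloor$. We claim that $s_0\ge0$ if, and only if,

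$$s_0\notin[-r,-1]\quad\text{and}\quad s_\ell\notin[-2r,-r-1]\ \text{ for all }0\le\ell\le\lambda.$$

If $s_0\ge0$, every $s_\ell$ exceeds −r. If $s_0<-r$, take the largest ℓ with $s_\ell<-r$. Since $s_\lambda\ge-r$, we have $\ell<\lambda$, and so $s_\ell\ge2s_{\ell+1}\ge-2r$. This proves the claim.

That $s_\ell$ differs from a given forbidden value is witnessed by a modulus of size $O(\lambda+\log r)$, together with the residues of its r summands. There are at most $(g(k)\log L)^{r+1}\le g'(k)L$ possible witnesses, for computable g and g′. Each can therefore be an element of the structure, and each residue is checked by a relation of fixed arity.

The sentence says that there are features and digits such that every triple (example, level, forbidden value) has a witness. Treating triples as single elements gives membership in W[3].

## 3 Conclusions

The W[2] classification of Feature Set extends to polynomial classifiers on a fixed finite set of values, and to Gaussian classifiers whose inverse margin is a parameter. Without these restrictions, two features with small integer values make both problems W[P]-complete. Limiting the active bits does not help, since every example in the hard instances has at most three nonzero entries. In those instances the two numerical features already distinguish all examples, so the difficulty comes entirely from the required degree or margin.

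Two cases remain open. For fixed degree and unary data, including linear classifiers, the problem is W[2]-hard and lies in W[3]. For the Gaussian kernel, our W[P]-hardness proof uses exponentially small margins and does not settle the case of inverse-polynomial ones.
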